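# WHAT STALE HISTORY IS WORTH: MINIMAX ACCELERATION UNDER EVERY ARRIVAL SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An asynchronous server can keep the stale gradients it receives and use them to accelerate later steps. We determine how much this can gain on convex quadratics with exact gradients. Split the arrivals into causal generations, let $K_t$ count the arrivals through generation $t$, and let $k\nu_k$ bound the sum of the Hessian eigenvalues from index $k$ onward. For every schedule and every such profile, the minimax error is $R^2(\sum_t\nu_{K_t}^{-1/2})^{-2}$, up to polylogarithmic factors in the value and the indices. A multisecant method attains this bound without knowing the schedule, the spectrum, or the initial distance $R$. The lower bound covers all randomized servers. For eigenvalues of order $j^{-\alpha}$ with $\alpha>1$, $K$ arrivals, and staleness at most $\tau$, the bounds match up to constants at $(\tau+1)^2/K^{2+\alpha}$. Deterministic servers cannot improve on $((\tau+1)/K)^{2+\alpha}$. Randomized history therefore reduces the cost of delay from a factor $\tau$ to $\tau^{2/(2+\alpha)}$, and this exponent is optimal.

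## 1 INTRODUCTION

In asynchronous federated learning, clients compute on models that the server has since replaced. The usual response is to down-weight or buffer their updates (Xie et al., 2019; Nguyen et al., 2022). Worst-case theory supports this caution. With exact gradients and delay $\tau$, a server may as well discard all but one of every $\tau+1$ arrivals, even on quadratics (Woodworth et al., 2018; Arjevani et al., 2020).

The HERA method (Anonymous, 2027) takes a different view. It feeds stale arrivals to Anderson mixing, on the premise that they carry useful geometry. Its global analysis shows that a small history correction preserves the rate of the base method. It leaves open whether history can improve that rate. This suggests the question:

*Given an arrival schedule, what is the best acceleration that any use of its history can achieve?*

We answer it for convex quadratics, the model problem of Anderson acceleration. An arrival has two possible uses. It can extend a chain of dependent steps, which staleness obstructs. It can also reveal curvature, which staleness does not obstruct. After $k$ arrivals, the unknown curvature can be reduced to order $\nu_k$, so each later step is worth $\nu_k^{-1/2}$. We prove that adding these contributions gives the minimax rate.

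**Related work.** Woodworth et al. (2018) express parallel complexity through the depth and size of a dependency graph, and Tyurin & Richtárik (2023) obtain optimal time bounds for unequal workers. In those results, extra arrivals at fixed depth improve only the noise term. Gürbüzbalaban et al. (2026) study momentum under delay, and Coleman & Sosonkina (2026) study asynchronous Anderson iterations.

Spectral decay is known to help sequential methods (Axelsson & Lindskog, 1986; Liu et al., 2023). Our algorithm combines Nyström approximation (Halko et al., 2011; Frangella et al., 2023) with accelerated proximal steps (Güler, 1992; Beck & Teboulle, 2009). For constant delay, Nyström preconditioning already yields our upper bound up to a logarithm.

The main difficulty is the lower bound. The Wishart argument of Braverman et al. (2020) counts matrix–vector products but not rounds. The block Krylov reduction of Chewi et al. (2024), used by Dereziński et al. (2026), requires dimension above the square of the number of products. A sharp result under spectral decay needs a round lower bound in dimension *linear* in that number. We prove one using feedback networks of unitary matrices and their phase averages, two tools from scattering theory (Redheffer, 1962; Brouwer, 1995).

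**Contributions.**

- We identify the *history depth* of a schedule and give a parameter-free method whose error is controlled by it.
- We prove a lower bound for every schedule and every randomized server. It matches up to polylogarithmic factors in general, and up to constants for bounded staleness or fixed worker speeds under power-law decay.
- We separate staleness weighting, deterministic history, and randomized history by polynomial factors. We also show that the distribution of staleness does not determine the optimal rate.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. The orthogonal projection onto $V$ is $P_V$. Eigenvalues are listed in nonincreasing order. The letter $C$ denotes universal constants, and $\nu(s)=\nu_{\lceil s\rceil}$ for $s>0$.

## 2 FROM ASYNCHRONOUS ARRIVALS TO HISTORY DEPTH

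### 2.1 ASYNCHRONOUS MODEL

A *schedule* is a fixed sequence $s_1,\dots,s_K$ with $0\le s_k<k$. The task returning as arrival $k$ was dispatched after $s_k$ arrivals had been processed. Its staleness is $k-1-s_k$. It returns $\nabla f(y_k)$, where $y_k$ is a measurable function of the first $s_k$ responses and the server's random seed. The initial model is $0$, and the server outputs $\hat x$ after arrival $K$.

This model covers heterogeneous quadratic clients under the usual assumption that $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$ is bounded in $x$, where $f=\frac1N\sum_i f_i$. A bounded affine map is constant, so

$$\nabla f(y)=\nabla f_i(y)-\nabla f_i(0)+\nabla f(0).$$

Once each client has reported at $0$, any arrival gives a global gradient, however unevenly the clients participate. Our lower bounds hold for identical clients.

### 2.2 GENERATIONS

Set $a_1=1$ and $a_{t+1}=\min\{k:s_k\ge a_t\}$, stopping at the last defined index $a_D$. Put $K_t=a_{t+1}-1$ for $t<D$, and $K_D=K$. *Generation $t$* consists of arrivals $a_t,\dots,K_t$.

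Every query in a generation is determined by earlier generations. Conversely, task $a_{t+1}$ can use the response to task $a_t$. Thus $D$ is the length of the longest dependent chain.

### 2.3 SPECTRAL PROFILES

A *profile* is a positive sequence $\nu$ for which $k\nu_k$ is nonincreasing. A matrix $A\succeq0$ *has profile $\nu$* if

$$\sum_{j\ge k}\lambda_j(A)\le k\nu_k\qquad\text{for all }k\ge1.$$

The profile $\nu_k=L/k$ means $\operatorname{tr}A\le L$. For $\alpha>1$, the profile $\nu_k=Lk^{-\alpha}$ is equivalent to $\lambda_j\le Lj^{-\alpha}$, up to constants depending on $\alpha$.

For $c>0$, define the *history depth*

$$\mathcal P(c)=\sum_{t=1}^D\nu(cK_t)^{-1/2}.\tag{1}$$

## 3 ACCELERATION FROM STALE SECANTS

### 3.1 MULTISECANT FIT

A *probe* dispatches $\omega\sim\mathcal N(0,I)$. For a quadratic with Hessian $A$, it reveals $A\omega=\nabla f(\omega)-\nabla f(0)$, however late it returns. For a matrix $\Omega$ of probes, write

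$$A\langle\Omega\rangle=A\Omega(\Omega^\top A\Omega)^\dagger\Omega^\top A,\qquad A/\Omega=A-A\langle\Omega\rangle.$$

The Nyström matrix $A\langle\Omega\rangle$ satisfies all the secant equations. In this respect it is a relative of Anderson mixing (Fang & Saad, 2009).

Let $q\ge256$ be the largest power of two such that $2q$ probes have returned. Split the first $2q$ probes into halves $\Omega',\Omega''$. The current *fit* is

$$\hat A=A\langle[\Omega',\Omega'']\rangle,\qquad \ell=\frac{808}{q^2}\operatorname{tr}\big(\Omega''^\top(A/\Omega')\Omega''\big).\tag{2}$$

Both quantities are computable from the responses. The scalar $\ell$ estimates the curvature missed by $\hat A$. If $\ell=0$, the server stops and returns $-\hat A^\dagger\nabla f(0)$.

### 3.2 WEIGHTED STATES

A *state* is a triple $(x,z,w)$ with weight $w\ge0$. Given a fit, let $\theta>0$ solve $\ell\theta^2=w+\theta$. The state's query point $y$ and successor $(x^+,z^+,w^+)$ are

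$$\begin{aligned}w^+&=w+\theta,& y&=(wx+\theta z)/w^+,\\ x^+&=y-(\hat A+\ell I)^{-1}\nabla f(y),& z^+&=z+(w^+/\theta)(x^+-y).\end{aligned}\tag{3}$$

A larger weight certifies a smaller error. The server can therefore compare states produced by different stale branches.

**Algorithm 1** Acceleration from stale secants

1. Initialize the current state to $(0,0,0)$.
2. At each dispatch, flip an independent fair coin.
   - On heads, dispatch a probe.
   - On tails, dispatch a *step task* at the point $y$ in (3), and record the state and fit used. If no fit exists yet, dispatch this task at $0$.
3. When a step task with a recorded fit returns, form its successor by (3).
4. Once $\nabla f(0)$ and 512 probes are available, maintain the fit (2). With each new fit, also form the successor of $(0,0,0)$, which needs only $\nabla f(0)$.
5. After each arrival, keep the state of largest weight. At the end, output its $x$.

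## 4 CONVERGENCE ANALYSIS

**Assumption 4.1.** *The objective is $f(x)=f_*+\frac12(x-x^\star)^\top A(x-x^\star)$ in some finite dimension, where $A\succeq0$ has profile $\nu$ and $\|x^\star\|\le R$.*

### 4.1 UPPER BOUND

**Theorem 4.1.** *Under Assumption 4.1, for every schedule, Algorithm 1 satisfies*

$$f(\hat x)-f_*\le\frac{CR^2}{\mathcal P(1/C)^2}$$

*with probability at least $9/10$.*

The algorithm does not use $\nu$, so the bound holds with any profile that fits the instance. Appendix A gives the proof.

### 4.2 LOWER BOUNDS

In the next two results, the server may know $\nu$, $R$, and the entire schedule.

**Theorem 4.2.** *Fix a schedule, a profile, $R>0$, and a randomized server. Let $J=\lfloor\log_2(D+1)\rfloor$. For each of the following inequalities, some objective satisfying Assumption 4.1 makes it hold with probability at least $1/2$:*

$$f(\hat x)-f_*\ge\frac{R^2}{CJ^2\,\mathcal P(CJ^2)^2},\tag{4}$$

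$$f(\hat x)-f_*\ge\frac{\nu(CK)R^2}{CD^2}.\tag{5}$$

*For (5), the dimension is at most $CK$ and the condition number is at most $CD^2$.*

Inequality (4) matches Theorem 4.1 on every schedule, up to powers of $J$ in the value and the indices. Inequality (5) removes these powers whenever a constant fraction of the generations have $K_t=\Omega(K)$.

The dimension bound has a separate consequence. A nonadaptive batch of $d+1$ gradients determines a $d$-dimensional quadratic. With only a small constant fraction of that budget, the sequential $1/D^2$ barrier holds however the queries are batched.

The proof, in Appendix B, encodes a signal passing through a cascade of random unitary feedback loops. Predicting a loop's output requires either many generations or a number of queries comparable to its dimension. Each loop is sized to withstand one phase of the schedule.

**Proposition 4.3.** *Fix a schedule and a profile. The following bounds hold in the worst case over Assumption 4.1.*

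*(i) Suppose that all dispatched models and the output are linear combinations of responses, with deterministic coefficients that do not depend on the responses. Then the error is at least $\nu_1R^2/(2(2D+1)^2)$.*

*(ii) Every deterministic server has error at least $3\nu_{2D+1}R^2/(32(D+1)^2)$.*

Part (i) covers prescribed staleness weights, buffering, and momentum. Part (ii) covers Anderson mixing with any window, including HERA with one exact local gradient step. Both adapt classical arguments, given in Appendix C.

## 5 CONSEQUENCES FOR SPECIFIC SCHEDULES

In this section $\nu_k=Lk^{-\alpha}$ with $\alpha\ge1$, and constants may depend on $\alpha$. Minimax error refers to success probability $9/10$.

**Corollary 5.1.** *Over schedules with staleness at most $\tau$ and $K\ge\tau+1$ arrivals, the minimax error is*

$$\Theta\!\left(\frac{LR^2(\tau+1)^2}{K^{2+\alpha}}\right).$$

*Proof.* Each generation has at most $\tau+1$ arrivals, so at least $K/(2(\tau+1))$ generations have $K_t\ge K/2$. Apply Theorem 4.1. For the lower bound, apply (5) to $s_k=\max\{0,k-1-\tau\}$, which has $D=\lceil K/(\tau+1)\rceil$. □

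Table 1 compares the three kinds of server. The first two rates are attained by Nesterov's method and by conjugate gradients (Axelsson & Lindskog, 1986), each taking one step per generation.

Table 1: Optimal rates with $L=R=1$ and $M=\tau+1$.

| Server | Error after $K\ge M$ arrivals | Arrivals for small error $\varepsilon$ |
|---|---|---|
| Prescribed weights | $M^2/K^2$ | $M\varepsilon^{-1/2}$ |
| Deterministic history | $M^{2+\alpha}/K^{2+\alpha}$ | $M\varepsilon^{-1/(2+\alpha)}$ |
| Randomized history | $M^2/K^{2+\alpha}$ | $M+M^{2/(2+\alpha)}\varepsilon^{-1/(2+\alpha)}$ |

**Unequal workers.** Suppose workers have fixed latencies $\delta_1\le\dots\le\delta_N$ and are redispatched immediately. At time $T\ge2\delta_N$, we have $D=\lfloor T/\delta_1\rfloor$ and $K=\sum_i\lfloor T/\delta_i\rfloor$. Arrival $a_t$ occurs at time $t\delta_1$, so $K_t\ge K/4$ for $t\ge D/2$. Theorem 4.1 and (5) give minimax error

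$$\Theta\!\left(LR^2\Big(\frac{\delta_1}{T}\Big)^2\Big(T\sum_i\delta_i^{-1}\Big)^{-\alpha}\right).$$

The fastest worker supplies the depth. Every worker contributes through its throughput, even though there is no noise to average.

**Order matters.** Combine $n$ sequential tasks with one burst of $\lceil n^{1+2/\alpha}\rceil$ simultaneous tasks. If the burst comes first, the error is $O(LR^2n^{-4-\alpha})$. If it comes last, (4) gives $\Omega(LR^2n^{-2-\alpha}/\log^{2+2\alpha}n)$. These schedules have the same length, depth, and multiset of staleness values.

**Non-quadratic objectives.** The improved dependence on delay persists when Hessians vary by a bounded factor. An example is $\sum_i\varphi_i(\langle u_i,x\rangle)$ with continuous $\varphi_i''\in[1,\kappa]$.

**Proposition 5.2.** *Let $f$ be convex and $C^2$, with a minimizer of norm at most $R$. Suppose $A_0=\nabla^2f(0)$ has profile $\nu$ and $A_0/\kappa\preceq\nabla^2f(x)\preceq\kappa A_0$ for all $x$. Let the staleness be at most $\tau$. For any integer $k\ge1$, a server that knows these parameters and uses sufficiently small probes reaches error $\varepsilon$, with probability at least $9/10$, after*

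$$O\!\left(k+(\tau+1)\Big(\kappa+\sqrt{\kappa\nu_kR^2/\varepsilon}\Big)\log\big(2+\kappa\nu_1R^2/\varepsilon\big)\right)$$

*arrivals.*

For fixed $\kappa$, optimizing $k$ recovers the last row of Table 1 up to a logarithm.

## 6 CONCLUSION

On convex quadratics, the value of an asynchronous history is governed by $\sum_t\nu_{K_t}^{-1/2}$. Causal depth sets the number of terms, and the arrivals accumulated so far set their size. In the worst case, deterministic servers gain nothing from arrivals outside the longest chain. Random probes make those arrivals useful, and Theorem 4.2 shows that no other use of them does substantially better.

## AI USE STATEMENT

An AI system produced the results and text. The proofs have not been machine-checked.

## A UPPER-BOUND PROOFS

### A.1 AUXILIARY ESTIMATES

We use three standard facts about a standard Gaussian matrix $G$ with $q$ columns and a fixed matrix $S$.

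- **(G1)** If $G$ has $q/4$ rows, then $\|G^\dagger\|^2\le16/q$ except with probability $e^{-q/32}$ (Davidson & Szarek, 2001).
- **(G2)** Each of $\|SG\|\le\|S\|_F+2\sqrt q\|S\|$ and $\|SG\|_F\le2\sqrt q\|S\|_F$ fails with probability at most $e^{-q/2}$. This follows from the expectation and concentration bounds in Halko et al. (2011, Section 10).
- **(G3)** The bound $\|SG\|_F^2\ge q\|S\|_F^2/2$ fails with probability at most $e^{-q/16}$ (Laurent & Massart, 2000).

Least squares gives

$$x^\top(A/\Omega)x=\min_c\,(x-\Omega c)^\top A(x-\Omega c).\tag{6}$$

Hence $0\preceq A\langle\Omega\rangle\preceq A$ and $(A/\Omega')/\Omega''=A/[\Omega',\Omega'']$. The next lemma follows the range-finder argument of Halko et al. (2011).

**Lemma A.1.** *Let $A\succeq0$, and let $\Omega$ be standard Gaussian with $q=4r$ columns. Except with probability $3e^{-q/32}$,*

$$\operatorname{tr}(A/\Omega)\le65\sum_{j>r}\lambda_j(A),\qquad\|A/\Omega\|\le404\operatorname{tr}(A)/q.$$

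*Proof.* In dimension at most $r$, we have $A/\Omega=0$ almost surely. Otherwise write $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$ in its eigenbasis, with $\Lambda_1$ holding the top $r$ eigenvalues. Split $x$ and the rows of $\Omega$ accordingly.

Taking $c=\Omega_1^\dagger x_1$ in (6) gives $A/\Omega\preceq F^\top F$, where

$$F=\big[-\Lambda_2^{1/2}\Omega_2\Omega_1^\dagger,\ \ \Lambda_2^{1/2}\big].$$

By (G1) and (G2), $\|F\|_F^2\le65\operatorname{tr}\Lambda_2$. Since $\|\Lambda_2\|\le4\operatorname{tr}(A)/q$, (G2) also gives $\|\Lambda_2^{1/2}\Omega_2\|^2\le25\operatorname{tr}A$. Thus $\|F\|^2\le(400+4)\operatorname{tr}(A)/q$. □

**Lemma A.2.** *With probability at least $0.99$, every fit (2) satisfies*

$$\hat A\preceq A\preceq\hat A+\ell I,\qquad\ell\le C_1\nu_{q/4},\tag{7}$$

*where $C_1$ is universal.*

*Proof.* The schedule is fixed, so the returning probes are independent Gaussians. Put $B=A/\Omega'$. Apply Lemma A.1 to $(A,\Omega')$, and then conditionally to $(B,\Omega'')$. This gives

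$$\operatorname{tr}B\le65(q/4)\nu_{q/4},\qquad\|A-\hat A\|\le404\operatorname{tr}(B)/q.$$

By (G2) and (G3), $404\operatorname{tr}(B)/q\le\ell\le3232\operatorname{tr}(B)/q$. These estimates imply (7). They fail with probability at most $8e^{-q/32}$, and the sum over $q=256,512,\dots$ is below $0.01$. □

**Lemma A.3.** *If all fits satisfy (7), then every state satisfies*

$$w(f(x)-f_*)+\tfrac12\|z-x^\star\|^2\le\tfrac12R^2.\tag{8}$$

*Moreover, (3) gives $\sqrt{w^+}\ge\sqrt w+1/(2\sqrt\ell)$, and $w^+=1/\ell$ when $w=0$.*

*Proof.* The point $x^+$ minimizes the $\ell$-strongly convex function

$$\phi(v)=f(y)+\langle\nabla f(y),v-y\rangle+\tfrac12(v-y)^\top(\hat A+\ell I)(v-y).$$

By (7), $f(v)\le\phi(v)\le f(v)+\frac\ell2\|v-y\|^2$. Therefore, for all $v$,

$$f(x^+)\le f(v)+\tfrac\ell2\big(\|y-v\|^2-\|x^+-v\|^2\big).$$

Choose $v=(wx+\theta x^\star)/w^+$. Then $y-v=(\theta/w^+)(z-x^\star)$ and $x^+-v=(\theta/w^+)(z^+-x^\star)$. Multiply by $w^+$, and use convexity and $\ell\theta^2=w^+$. This shows that the left side of (8) does not increase from a state to its successor. The initial state satisfies (8).

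Finally, $\sqrt{w^+}-\sqrt w\ge\theta/(2\sqrt{w^+})=1/(2\sqrt\ell)$. If $w=0$, then $w^+=\theta=1/\ell$. □

### A.2 PROOF OF THEOREM 4.1

Work on the event of Lemma A.2. If some fit has $\ell=0$, then $\hat A=A$ and the output is exact. Assume this does not occur, and set $k_0=2048$.

If $K<k_0$, the output is either $0$ or comes from a state of weight at least $1/(C_1\nu_1)$. Its error is $O(\nu_1R^2)$. This suffices because $\mathcal P(1/k_0)\le k_0\nu_1^{-1/2}$.

Suppose $K\ge k_0$. By Hoeffding's inequality, with probability at least $0.99$, the first $k$ arrivals contain between $k/4$ and $3k/4$ probes for every $k\ge k_0$. The first returning step task supplies $\nabla f(0)$. Hence a fit with $q\ge k/16$ exists after each such arrival $k$.

Define the nondecreasing function $g(k)=(C_1\nu(k/64))^{-1/2}$, and let $w_k$ be the current weight after arrival $k$. For $k\ge k_0$, the current fit has $\ell^{-1/2}\ge g(k)$. Step 4 of the algorithm therefore gives

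$$\sqrt{w_K}\ge g(K).\tag{9}$$

For $k_0\le t\le D-2$, task $a_{t+2}$ is dispatched after arrival $a_{t+1}>K_t$. Let $I_t$ indicate that it is a step task. Since the current weight never decreases, Lemma A.3 gives

$$\sqrt{w_{a_{t+2}}}\ge\sqrt{w_{a_{t+1}}}+\tfrac12I_t\,g(K_t).$$

The $I_t$ are independent fair coins, and $\mathbb Ee^{-uI_t}\le e^{-0.3u}$ for $u\in[0,1]$. By Markov's inequality, except with probability $e^{-3}$,

$$2\sqrt{w_K}\ge\sum_{t=k_0}^{D-2}I_tg(K_t)\ge0.3\sum_{t=k_0}^{D-2}g(K_t)-3g(K).$$

At most $k_0+1$ terms of $\sum_{t=1}^Dg(K_t)$ are omitted, each at most $g(K)$. With (9), this yields $\sum_{t=1}^Dg(K_t)\le C\sqrt{w_K}$. Now apply (8). The total failure probability is below $1/10$. □

## B PROOF OF THEOREM 4.2

We work over $\mathbb C$ and identify $\mathbb C^n$ with $\mathbb R^{2n}$.

### B.1 A FEEDBACK ESTIMATE

**Lemma B.1.** *Let $X:V\to\mathbb C^p$ be a Haar-random isometry. Let $Q$ be a fixed linear map on $\mathbb C^p$, and let $Z:\mathbb C^p\to V$ be fixed with $Q^*Q+Z^*Z\preceq I$. For $a\in V$, the vector $\xi=QX(I-ZX)^{-1}a$ is defined almost surely and satisfies*

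$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\frac{\|Q\|_F^2+\|Z\|_F^2}{p}\,\|a\|^2.$$

*Proof.* For $|\zeta|=1$, the isometry $\zeta X$ has the same law as $X$. For fixed $X$, the polynomial $\det(I-\zeta ZX)$ has finitely many zeros. Hence the inverse exists almost surely.

Set $v_0=Xa$ and $v_{i+1}=XZv_i$. Then $\|Qv_i\|^2\le\|v_i\|^2-\|v_{i+1}\|^2$. Telescoping over $i\ge1$ gives

$$\sum_{i\ge0}\|Qv_i\|^2\le\|QXa\|^2+\|ZXa\|^2.$$

Replacing $X$ by $\zeta X$ turns $\xi$ into a rational function with Taylor series $\sum_{i\ge0}\zeta^{i+1}Qv_i$. Its coefficients are square-summable, so it has no pole in the closed unit disc. On the unit circle, its mean is zero and its mean square is $\sum_i\|Qv_i\|^2$. Finally, average over $X$, using that $Xa$ is uniform on the sphere of radius $\|a\|$. □

All feedback inverses below exist almost surely by the same phase argument.

### B.2 ONE GATE

A *gate* consists of a Haar unitary $U$ on $\mathbb C^n$ and the subspace $E$ spanned by the first $m$ coordinates. Write $P=P_E$. An input $b\in E$ determines an internal vector $y$ and an output $\Theta b$ through

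$$y=b+(I-P)Uy,\qquad\Theta b=PUy.\tag{10}$$

Since $\|y\|^2=\|b\|^2+\|(I-P)Uy\|^2$, the map $\Theta:E\to E$ is unitary.

**Lemma B.2.** *For a fixed unit input, $\mathbb E\|y\|^2\le n/m$.*

*Proof.* Let $S=(I-P)U$. Since $SS^*=I-P$, telescoping gives $\sum_{i\ge0}S^iP(S^*)^i\preceq I$. Thus $\sum_i\|S^iP\|_F^2\le n$. Phase averaging as in Lemma B.1 gives $\mathbb E\|y\|^2=\sum_i\mathbb E\|S^ib\|^2$. Invariance under unitaries of $E$ gives $\mathbb E\|S^ib\|^2=\mathbb E\|S^iP\|_F^2/m$. □

Now reveal $U$ through adaptive *forward* queries $Uv$ and *backward* queries $U^*v$. At any time, $U$ is known on a subspace. Let $H$ be its orthogonal complement and $H'=UH$. Both $H$ and $H'$ are known.

Given everything revealed, $X=U|_H$ is a Haar unitary from $H$ to $H'$. This follows by induction: each query is fixed given the past, and conditioning a Haar unitary on one column or row leaves a Haar unitary between the complements. The same induction keeps independent gates conditionally independent.

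We maintain a known unitary $M:E\oplus H'\to E\oplus H$ such that, for every input $b$,

$$\binom{\Theta b}{u}=M\binom b{Xu},\qquad u=P_Hy,\qquad M=\begin{pmatrix}\hat\Theta&Q\\G&Z\end{pmatrix}.\tag{11}$$

Initially $M(b,v)=(Pv,\ b+(I-P)v)$, so $\hat\Theta=0$.

Suppose $X_V=X|_V$ is revealed for some $V\subset H$. For $v\in H'\ominus XV$, solve

$$u_V=P_V\big(Gb+Z(X_Vu_V+v)\big),$$

and define $M_{\rm new}(b,v)=M(b,X_Vu_V+v)-(0,u_V)$. This vector lies in $E\oplus(H\ominus V)$ and has squared norm $\|b\|^2+\|v\|^2$. Hence $M_{\rm new}$ is unitary, and (11) continues to hold. Setting $v=0$ gives

$$\hat\Theta_{\rm new}-\hat\Theta=QX_V(I-P_VZX_V)^{-1}P_VG.\tag{12}$$

Taking $V=H$ and applying Lemma B.1 shows that $\hat\Theta$ is the conditional mean of $\Theta$. In particular, it does not depend on whether the revealed directions are processed together or one at a time.

**Lemma B.3.** *Let $p=\dim H$, and let $b\in E$ be a known unit vector. Conditionally on the past, the following bounds hold in expectation.*

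*(i) A batch of $s$ forward queries increases $\|\hat\Theta b\|^2$ by at most $(m+s)/p$.*

*(ii) One backward query increases $\|\hat\Theta b\|^2$ by at most $2/p$.*

*(iii) One query of either kind increases $\|\hat\Theta\|_F^2$ by at most $(m+1)/p$.*

*Proof.* The increments have conditional mean zero, so it suffices to bound their mean squares.

For forward queries, $V$ is the span of their projections onto $H$. Apply Lemma B.1 to (12) with $a=P_VGb$. Since $\|Q\|_F^2\le m$ and $\|P_VZ\|_F^2\le s$, the mean square is at most $\|P_VGb\|^2(m+s)/p$. This proves (i). For $s=1$, sum over an orthonormal basis of $E$ and use $\|P_VG\|_F\le1$ to obtain (iii).

A nontrivial backward query reveals $v=X^*e$ for a known unit vector $e\in H'$. The vector $v$ is uniform on the unit sphere of $H$. The adjoint of (12) is

$$G^*v\,(1-e^*Z^*v)^{-1}(Qe)^*.$$

We have $GG^*+ZZ^*=I$ and $\|Qe\|\le1$. Apply Lemma B.1 to the isometry $v:\mathbb C\to H$ with feedback map $e^*Z^*$. The output map $b^*G^*$ gives (ii), and the output map $G^*$ gives (iii). □

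Part (i) is what separates rounds from queries: the term $m/p$ is paid once per batch. The next lemma shows that the unpredicted part of the output is spread over $E$.

**Lemma B.4.** *Suppose $\dim H\ge m$. For a known unit input $b$ and a known contraction $Y$ defined on $E$, conditionally on the past,*

$$\mathbb E\|Y\Theta b\|^2\le\|\hat\Theta b\|^2+\frac{\|Y\|_F^2+\|\hat\Theta\|_F^2}{m}.$$

*Proof.* Choose an $m$-dimensional subspace $H_0'\subset H'$ containing the range of $Q^*$, and put $H_1'=H'\ominus H_0'$. Since $Q$ vanishes on $H_1'$, the map $Z$ sends it isometrically onto a subspace $H_1\subset H$. Put $H_0=H\ominus H_1$. Then $M$ restricts to a unitary

$$M_0=\begin{pmatrix}\hat\Theta&Q_0\\G_0&Z_0\end{pmatrix}:E\oplus H_0'\to E\oplus H_0.$$

Its blocks are $m\times m$, so $\|Z_0\|_F^2=m-\|Q_0\|_F^2=\|\hat\Theta\|_F^2$.

For $u_0\in H_0$, solve $u_1=ZP_{H_1'}X(u_0+u_1)$ for $u_1\in H_1$, and set $X_0u_0=P_{H_0'}X(u_0+u_1)$. Comparing norms shows that $X_0$ is unitary. Multiplying $X$ on the left by a unitary of $H_0'$ multiplies $X_0$ by the same unitary. Hence $X_0$ is Haar.

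Equation (11) now gives

$$\Theta=\hat\Theta+Q_0X_0(I-Z_0X_0)^{-1}G_0.$$

Apply Lemma B.1 with output map $YQ_0$, feedback map $Z_0$, $a=G_0b$, and $p=m$. The cross term with $Y\hat\Theta b$ has mean zero. □

### B.3 THE HARD OBJECTIVE

Treat the output $\hat x$ as one more query, forming generation $D+1$ with $K_{D+1}=K+1$.

For now let $J\ge1$ be arbitrary. Suppose the generations are split into $J$ consecutive nonempty *phases*, and phase $j$ ends at arrival $k_j$. Suppose also that there are integers $h_j$, each a power of two, such that

$$h_{j+1}=h_j/2,\qquad h_j\le k_j,\qquad\text{phase }j\text{ has at most }3h_j\text{ generations}.\tag{13}$$

Let $\bar k_j$ be the power of two in $[k_j,2k_j)$, and set

$$m_j=\frac{16\bar k_j}{h_j},\qquad r_j=64Jh_j,\qquad n_j=m_jr_j=1024J\bar k_j,\qquad\ell_j=\frac{\nu(2Jn_j)}5.$$

Both $m_j$ and $n_j$ are nondecreasing, and $\ell_j$ is nonincreasing.

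Take independent gates $(U_j,E_j)$ with dimensions $(n_j,m_j)$ and projections $P_j$. Identify $E_j$ with a coordinate subspace of $E_{j+1}$. Fix a unit vector $b_1\in E_1$ and set $b_{j+1}=\Theta_jb_j$.

For $x=(x_1,\dots,x_J)\in\bigoplus_j\mathbb C^{n_j}$, write $y_j=\ell_j^{1/4}x_j$ and

$$\rho_j=y_j-(I-P_j)U_jy_j-P_{j-1}U_{j-1}y_{j-1}.$$

For $j=1$, the expression $P_0U_0y_0$ means $b_1$. Define

$$\Pi=\sum_jr_j\ell_j^{-1/2},\qquad\mu=(112\Pi)^{-2},$$

$$f_0(x)=\frac12\sum_j\ell_j^{1/2}\|\rho_j\|^2,\qquad f(x)=f_0(x)+\frac\mu2\|x\|^2.$$

Let $x^\circ$ be the zero of $f_0$ obtained by solving (10) at each gate. Write $o(x)=P_JU_Jy_J$, so that $o(x^\circ)=b_{J+1}$.

**Lemma B.5.** *The Hessian of $f$ has profile $\nu$. Moreover, $\mathbb E\|x^\circ\|^2\le\Pi$, and every $x$ satisfies*

$$\|o(x)-b_{J+1}\|^2\le2\|x-x^\circ\|\sqrt{2f_0(x)}.\tag{14}$$

*Proof.* Put $e_j=y_j-y_j^\circ$. Then

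$$e_j-\rho_j=(I-P_j)U_je_j+P_{j-1}U_{j-1}e_{j-1},\tag{15}$$

with the last term absent for $j=1$. The two terms on the right are orthogonal. Since $\ell_j$ is nonincreasing, it follows that

$$\sum_j\ell_j^{1/2}\|e_j-\rho_j\|^2\le\sum_j\ell_j^{1/2}\|e_j\|^2.$$

Hence $2f_0(x)\le4\sum_j\ell_j\|x_j-x_j^\circ\|^2$. As $\mu\le\ell_J$, the real Hessian of $f$ is at most $\operatorname{diag}(5\ell_jI_{2n_j})$.

If the index $k$ falls in block $i$ of this diagonal matrix, then $k\le2Jn_j$ for all $j\ge i$. By eigenvalue monotonicity, the eigenvalues of the Hessian from index $k$ onward sum to at most

$$\frac1J\sum_{j\ge i}2Jn_j\,\nu(2Jn_j)\le k\nu_k.$$

Next, $b_j$ is a unit vector independent of $U_j$. Lemma B.2 therefore gives $\mathbb E\|x^\circ\|^2\le\Pi$.

Finally, sum the squared norms in (15) without weights. This gives

$$\|P_JU_Je_J\|^2=\sum_j\big(\|e_j\|^2-\|e_j-\rho_j\|^2\big)\le2\sum_j|\langle e_j,\rho_j\rangle|.$$

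Cauchy–Schwarz with weights $\ell_j^{-1/2}$ and $\ell_j^{1/2}$ proves (14). □

### B.4 THE OUTPUT REMAINS HIDDEN

**Lemma B.6.** *For every server, $\|o(\hat x)-b_{J+1}\|^2\ge1/4$ with probability at least $3/4$.*

*Proof.* Condition on the server's seed. One gradient of $f$ can be computed from one forward query to each gate, followed by one backward query to each gate. Reveal these answers generation by generation. The forward queries of a generation form one batch, because they are determined by earlier generations.

At the end of phase $j<J$, also reveal all of $U_j$. Thus $b_j$ is known throughout phase $j$.

Through phase $j$, each gate $i\ge j$ receives at most $2k_j\le n_i/2$ queries. Its unexplored dimension is therefore at least $n_i/2\ge m_i$. Process its queries singly and apply Lemma B.3(iii). At the end of phase $j$, before $U_j$ is revealed, this gives

$$\mathbb E\|\hat\Theta_i\|_F^2\le\frac{2k_j(m_i+1)}{n_i/2}\le\frac{8k_j}{r_i}\qquad(i\ge j).\tag{16}$$

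Let $\psi_j$ and $\phi_j$ be the values of $\mathbb E\|\hat\Theta_jb_j\|^2$ at the start and end of phase $j$. Then $\psi_1=0$. Lemma B.3(i) and (ii) give

$$\phi_j\le\psi_j+\frac{3h_jm_j+3k_j}{n_j/2}\le\psi_j+\frac{102}{1024J}.$$

For $j<J$, apply Lemma B.4 to gate $j$ at the end of its phase, with $Y=\hat\Theta_{j+1}|_{E_j}$. By (16) and $r_{j+1}=r_j/2$,

$$\psi_{j+1}\le\phi_j+\frac{24k_j}{m_jr_j}\le\phi_j+\frac{24}{1024J}.$$

At the end of phase $J$, the vector $o(\hat x)$ is known. Let $Y$ project onto its complex span. Since $m_J\ge16$, Lemma B.4 and (16) give

$$\mathbb E\|Yb_{J+1}\|^2\le\phi_J+\frac1{16}+\frac8{1024J}\le\frac{126}{1024}+\frac1{16}<\frac3{16}.$$

By Markov's inequality, $\|Yb_{J+1}\|^2\le3/4$ with probability at least $3/4$. On that event,

$$\|o(\hat x)-b_{J+1}\|^2\ge1-\|Yb_{J+1}\|^2\ge1/4.\qquad\square$$

### B.5 COMPLETING THE PROOF

First take $R^2=4\Pi$. By Lemma B.5 and Markov's inequality, $\|x^\circ\|\le R$ with probability at least $3/4$. Thus this event and the event of Lemma B.6 hold together with probability at least $1/2$.

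On their intersection, $f_*\le f(x^\circ)\le\mu R^2/2$, so the minimizer has norm at most $R$. Suppose that $f(\hat x)-f_*\le\mu R^2/2$. Then $f(\hat x)\le\mu R^2$, which gives $\|\hat x\|\le\sqrt2R$ and $f_0(\hat x)\le\mu R^2$. By (14),

$$\|o(\hat x)-b_{J+1}\|^2\le2(1+\sqrt2)\sqrt{2\mu}\,R^2<7\sqrt\mu\,R^2=\tfrac14.$$

This contradicts the event of Lemma B.6.

Averaging over the gates, some fixed objective satisfying Assumption 4.1 has error above $\mu R^2/2$ with probability at least $1/2$ over the seed. The rescaling $f\mapsto c^2f(\cdot/c)$ preserves the Hessian, so the same conclusion holds for any prescribed $R$.

With $\gamma(k)=\nu(4096J^2k)^{-1/2}$, the resulting error is at least

$$\frac{R^2}{CJ^2\big(\sum_jh_j\gamma(k_j)\big)^2}.\tag{17}$$

*Proof of (5).* Use one phase, with $h_1$ the largest power of two not exceeding $D+1$. Then (13) holds with $k_1=K+1$, and (17) gives (5). The dimension is $2n_1=O(K)$. The condition number is at most $5\ell_1/\mu=O(D^2)$.

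*Proof of (4).* Take $J=\lfloor\log_2(D+1)\rfloor$ and $h_j=2^{J-j}$. Give each phase $j\ge2$ exactly $h_j$ generations. Phase 1 then has between $h_1+1$ and $3h_1$ generations, so (13) holds.

The function $\gamma$ is nondecreasing. For $j<J$,

$$h_j\gamma(k_j)\le2\sum_{t\in\text{phase }j+1}\gamma(K_t).$$

Also $h_J\gamma(k_J)=\gamma(K+1)$. Therefore

$$\sum_jh_j\gamma(k_j)\le3\sum_{t=1}^{D+1}\gamma(K_t)\le6\,\mathcal P(8192J^2).$$

Substituting in (17) proves (4). □

## C REMAINING PROOFS

### C.1 PROOF OF PROPOSITION 4.3

(i) Take $f(x)=h(x-R)^2/2$ on $\mathbb R$, with $0\le h\le\nu_1$. Induction over generations gives $\hat x-R=-Rp(h)$ for a polynomial $p$ with $\deg p\le D$ and $p(0)=1$.

The polynomial $u\,p(u^2)$ has degree at most $2D+1$ and derivative $1$ at zero. Bernstein's inequality on $[-\sqrt{\nu_1},\sqrt{\nu_1}]$ gives $\max_hh\,p(h)^2\ge\nu_1/(2D+1)^2$. The error is $R^2h\,p(h)^2/2$, which proves the claim.

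(ii) Let $n=2D+1$. Nesterov (2004, proof of Theorem 2.1.7) constructs a convex quadratic $\varphi$ on $\mathbb R^n$ with these properties:

- its Hessian is tridiagonal and at most $\nu_nI$;
- its linear term involves only the first coordinate;
- its minimizer has norm $R$;
- every point supported on the first $D$ coordinates has error at least $3\nu_nR^2/(32(D+1)^2)$.

In dimension $K+n+1$, set $f(x)=\varphi(\langle v_1,x\rangle,\dots,\langle v_n,x\rangle)$ for orthonormal vectors $v_i$. For $t\le D$, choose $v_t$ orthogonal to all queries in generations $1,\dots,t$. The responses in generation $t$ then depend only on $v_1,\dots,v_t$, so these choices are consistent. Choose the remaining vectors orthogonal to all queries and to $\hat x$.

The error bound follows from the last property of $\varphi$. The Hessian has rank at most $n$ and trace at most $n\nu_n$, so it has profile $\nu$. □

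### C.2 PROOF OF PROPOSITION 5.2

Let $d$ be the dimension and $\mu=\varepsilon/R^2$. Set $A=A_0+\iota I$ with $\iota=\min\{\mu,\nu_k/d\}$. Take $q=4\max\{k,64\}$ and use $\min\{2q,d\}$ probes.

If $2q\ge d$, the Nyström matrix equals $A$ almost surely. Otherwise apply Lemma A.1 twice, as in Lemma A.2. In both cases, $\hat A\preceq A\preceq\hat A+\ell I$ with $\ell=C\nu_k$, with probability at least $0.99$.

Put $B=\hat A+(\ell+\mu)I$ and $f_\mu=f+\frac\mu2\|\cdot\|^2$. Then

$$\frac{B}{\max\{\kappa,\ 2+\ell/\mu\}}\preceq\nabla^2f_\mu\preceq\kappa B.$$

The observable vectors $(\nabla f(\eta\omega)-\nabla f(0))/\eta+\iota\omega$ converge to $A\omega$ as $\eta\to0$. Since $\Omega^\top A\Omega$ is almost surely invertible, the symmetrized computed fit converges to $\hat A$. For sufficiently small $\eta$, the computed preconditioner $\tilde B$ therefore satisfies $B/2\preceq\tilde B\preceq2B$ with probability at least $0.99$. This stage uses $O(k+\tau)$ arrivals.

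In the $\tilde B$-norm, $f_\mu$ has condition number $\chi=O(\kappa^2+\kappa\nu_k/\mu)$. Nesterov's method reduces its initial gap by a factor $2e^{-t/\sqrt\chi}$ in $t$ steps (Nesterov, 2004, Section 2.2). That gap is at most $\kappa\nu_1R^2/2$.

Each step takes at most $\tau+1$ arrivals if the server keeps dispatching the current query point. Stop when the gap for $f_\mu$ is at most $\varepsilon/2$. Regularization adds at most $\mu R^2/2=\varepsilon/2$ to the error for $f$. □

## D LIMITATIONS

The characterization assumes exact gradients, one gradient per arrival, and a schedule independent of the server's random choices. Heterogeneous clients must share a Hessian, and Proposition 5.2 assumes a common objective. Minibatch noise, client-specific Hessians, and nonconvex training are not covered.

For irregular schedules, a polylogarithmic gap in $D$ remains. The constants are not optimized. Algorithm 1 stores up to order $K$ vectors, and we do not determine the best rate for a short history window. We report no experiments.
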